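# A Characterization of Affordable Liquidity in Interval-Betting Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A market maker for a real-valued outcome cannot guarantee the same positive liquidity on all intervals and keep its loss bounded. Existing designs show that a few particular allocations of liquidity are affordable. We determine the cost of every allocation, up to a universal constant factor. Suppose that each interval $I$ is assigned a number $b(I)\ge0$ in advance, and that its price may move by at most $1/b(I)$ per share of $I$ traded. We prove that the infimum of the worst case loss lies between $V/8$ and $48V$, where $V$ is a weighted Littlestone dimension of the intervals. The lower bound applies to history-dependent market makers, and the upper bound uses convex cost functionals with responsive prices. The characterization also holds outcome by outcome. When only $M$ intervals have positive liquidity, a market maker within a constant factor of the optimal loss can be constructed in $O(M\log^3M)$ arithmetic operations. The characterization extends to unions of $k$ intervals, with a constant depending on $k$, and fails for arbitrary finite unions.

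**Keywords:** Prediction markets, continuous-outcome events, interval betting, liquidity, Littlestone dimension.

## 1 Introduction

An organization that sponsors a prediction market pays for information through the losses of its market maker. What the subsidy buys is liquidity: an informed trader can take a sizable position before the price moves against her. When the event is a real number, such as a temperature or a sales figure, the natural bets are intervals. There are infinitely many of them, so the sponsor must decide which ones to make liquid, and to what degree.

Gao and Chen [1] proved that an interval-betting market maker with binary payoffs cannot have both responsive prices and bounded loss if the cost of a bet varies continuously with its interval, down to width zero. They asked for the right tradeoffs among such properties. Later designs obtained bounded loss on continuous outcome spaces by leaving that framework [2,3,4]. However, bounded loss says little by itself, since a market maker can reduce its loss by moving its prices faster. The sponsor needs to know the cost of the liquidity it wants.

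In this paper, we answer that question for every requirement of the following form. The sponsor assigns a liquidity $b(I)\ge 0$ to each interval $I$, and demands that in every state of the market the price of $I$ move by at most $1/b(I)$ per share of $I$ traded. We assume no regularity of $b$.

One obstacle is easy to see. A trader can play twenty questions against the market maker, each time betting on the cheaper side of an interval that is still undecided. If the outcome agrees with her answers, she earns a constant fraction of the total liquidity of her questions. Let $V$ be the largest total that she can guarantee.

Our main result is that this is the only obstacle, up to a constant factor. The optimal worst case loss lies between $V/8$ and $48V$. Moreover, any market maker that meets the requirement, and has finite loss at each outcome, can be replaced by a convex cost functional with responsive prices. The replacement loses at most $384$ times as much, plus an arbitrarily small constant, at every outcome simultaneously.

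The difficulty is that different magnitudes of liquidity cannot be funded separately. For example, take disjoint regions $R_1,R_2,\dots$, cut $R_n$ into $2^n$ pieces, and give liquidity $1/n$ to all intervals made of those pieces. Every order of magnitude of liquidity then needs a constant subsidy when considered alone, and there are infinitely many of them. Nevertheless $V\le2$. The geometry of intervals is also essential. We give a requirement on finite unions of intervals for which $V\le5$ but every market maker has unbounded loss.

**Related Work.** Chen and Pennock [5] and Abernethy, Chen, and Vaughan [6] relate loss to liquidity for finitely many securities. For continuous outcomes, Othman and Sandholm [2] and Chen, Ruberry, and Vaughan [3] construct market makers with bounded loss. The closest work is that of Dudík, Wang, Pennock, and Rothschild [4]. They attach a liquidity parameter to each dyadic resolution and give a sufficient condition for bounded loss. Our condition is necessary and sufficient, and it allows a separate parameter for each interval. Hossain, Wang, and Yu [7] study the running time of market makers on general set systems.

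When all positive liquidities equal one, $V$ is the dimension introduced by Littlestone [8]. Trees scored by a sum along each branch also appear in online regression [9]. Littlestone dimension determines the optimal regret of online classification up to a constant factor [10], and regret bounds can be converted into convex regularizers [11,12]. These results treat one magnitude of liquidity at a time, and adding their bounds gives infinity in the example above.

Our proof borrows three tools. The first is smoothing a maximum by exponential perturbations [13,14]. The second is passing from a bound for each prior to a bound for each outcome by convexity, as in Fernique's argument for majorizing measures [15]. The third is solving a game by multiplicative weights [16].

## 2 Background

In this section, we recall cost function based market makers and describe the kind that we will use.

For an event with $N$ outcomes, let $q(x)$ be the total amount owed to traders if $x$ occurs. A cost function $C$ charges $C(q')-C(q)$ for changing $q$ to $q'$. The price of an event $S$ is the derivative of $C$ in the direction $\mathbf 1_S$. Hanson's logarithmic market scoring rule (LMSR) [17] uses $C(q)=a\ln\sum_xe^{q(x)/a}$. It moves the price of any event by at most $1/(4a)$ per share, and its worst case loss is $a\ln N$.

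Another cost function is obtained from an integrable random *handicap* $H(x)\ge0$:
$$C_H(q)=\mathbb E\,\sup_x\,\big(q(x)-H(x)\big).\tag{1}$$
Ties aside, the price of an event is the probability that it contains the maximizer. This function is convex and monotone, and $C_H(q+c)=C_H(q)+c$ for constants $c$. Since
$$q(x)-\mathbb EH(x)\le C_H(q)\le\sup q,\tag{2}$$
a market that opens at $q=0$ loses at most $\mathbb EH(x)$ when $x$ occurs.

## 3 An Axiomatic Framework

In this section, we define interval-betting market makers, state the properties we ask of them, and define the quantity that will determine their loss.

### 3.1 Market Makers for Interval Betting

The outcome lies in $\Omega=[L,U)\cap\mathbb R$, where $-\infty\le L<U\le\infty$. An *interval* is a nonempty set of the form $[a,c)\cap\Omega$. An order $(I,s)$ buys $s\in\mathbb R$ shares of the interval $I$ and pays off $s\mathbf 1_I(x)$ at outcome $x$. A negative $s$ is a sale.

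A *market maker* is any deterministic rule that assigns a charge to each order as a function of that order and all earlier ones. Its *loss at $x$* is the supremum, over finite sequences of orders, of the total payoff at $x$ minus the total charge. The empty sequence shows that this loss is nonnegative. The *worst case loss* is its supremum over $x$.

A *step function* is a finite linear combination of indicators of intervals. A *cost functional* is a real function $C$ on step functions. It defines a market maker that opens at $q=0$ and charges $C(q+s\mathbf 1_I)-C(q)$.

We call $C$ *coherent* if it is convex and monotone and satisfies $C(q+c)=C(q)+c$. Such a market maker is path independent, and no sequence of orders earns a positive profit at every outcome. Its *price* $p_I(q)$ is the right derivative of $s\mapsto C(q+s\mathbf 1_I)$ at zero. Unlike [1], we do not require that prices have a density or that costs be continuous in the endpoints.

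### 3.2 Desirable Properties

The first three axioms are those of Gao and Chen [1], stated here for step functions. We use the first two only for cost functionals.

**Axiom 1 (Responsive Price).** If $I\ne\Omega$ and $h\ge0$ is a nonzero step function that vanishes outside $I$, then $p_I(q+h)>p_I(q)$ for every $q$.

**Axiom 2 (Domain Consistency).** The order $(\Omega,s)$ always costs $s$.

**Axiom 3 (Bounded Loss).** The worst case loss is finite.

Every coherent cost functional satisfies Axiom 2. The next axiom expresses the sponsor's requirement. A *liquidity schedule* assigns a number $b(I)\in[0,\infty)$ to each interval, with $b(\Omega)=0$. An interval is *listed* if $b(I)>0$. Other intervals can still be traded, but nothing is promised about their liquidity.

**Axiom 4 ($b$-Liquidity).** After every history, each listed interval $I$ has a quote $\pi\in\mathbb R$ such that, for all $s\in\mathbb R$, the order $(I,s)$ costs at most
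$$\pi s+\frac{s^2}{2b(I)}.$$

For a coherent cost functional, this axiom is equivalent to
$$C(q+s\mathbf 1_I)+C(q-s\mathbf 1_I)-2C(q)\le s^2/b(I)\quad\text{for all }q,s\text{ and listed }I.\tag{3}$$
Indeed, (3) says that the convex function $s\mapsto C(q+s\mathbf 1_I)$ becomes concave when $s^2/(2b(I))$ is subtracted. This holds exactly when the function is differentiable and its derivative changes by at most $1/b(I)$ per share.

**Definition 1 (Search Value).** A *search tree* is a finite binary tree whose internal nodes carry listed contracts and whose leaves carry outcomes. Each internal node has a yes-subtree, all of whose outcomes lie in its contract, and a no-subtree, all of whose outcomes lie outside it. The *weight* of a leaf is the sum of $b$ over the contracts above it.

The *search value* $V(b)$ is the supremum, over search trees, of the smallest weight of a leaf.

A function $\ell:\Omega\to[0,\infty)$ *covers* $b$ if every search tree has a leaf whose weight is at most $\ell(x)$, where $x$ is the outcome at that leaf.

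A constant function covers $b$ exactly when it is at least $V(b)$. Nonconstant functions let the sponsor accept larger losses at outcomes it considers unlikely.

## 4 Characterization Result

In this section, we show that the achievable losses are, up to a constant factor, the functions that cover $b$. We first prove necessity. We then construct market makers for finitely many listed intervals, and pass to general schedules in Theorem 7.

**Lemma 2 (Search Lemma).** *Suppose that a market maker satisfies $b$-Liquidity. Then every search tree has a leaf such that the loss at its outcome is at least one eighth of its weight.*

*Proof.* Walk down from the root. At a node with contract $I$, let $\pi$ be the current quote.

If $\pi\le1/2$, buy $b(I)/2$ shares and enter the yes-subtree. This costs at most $3b(I)/8$ and pays $b(I)/2$ at every outcome in that subtree.

Otherwise, sell $b(I)/2$ shares and enter the no-subtree. This brings in at least $b(I)/8$, and nothing is owed at any outcome in that subtree.

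Every order therefore earns at least $b(I)/8$ at the outcome of the leaf that is reached. □

Spreads and fees do not remove this obstacle. Suppose only that, after every history, the charges for $(I,b(I))$ and $(I,-b(I))$ sum to at most $(1-\eta)b(I)$, for some fixed $\eta>0$. One of these two orders then earns at least $\eta b(I)/2$ on its side, so the same walk forces a worst case loss of at least $\eta V(b)/2$.

We turn to the construction. The cost function (1) is liquid on $I$ when the best outcome inside $I$ and the best outcome outside $I$ are rarely close to a tie. The next lemma controls such ties along a nested family of sets. Its bound does not depend on the number of sets.

**Lemma 3 (Near-Tie Lemma).** *Let $Q_0\supsetneq Q_1\supsetneq\dots\supsetneq Q_n$ be nonempty finite sets, with $n\ge1$. Their* rings *are $Q_i\setminus Q_{i+1}$ for $0\le i\le n$, where $Q_{n+1}=\emptyset$. Give each $\sigma\in Q_0$ the score*
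$$a(\sigma)-\sum_{i=1}^nw_iE_i\mathbf 1_{Q_i}(\sigma),$$
*where $a$ is fixed, $w_i\ge w>0$, and the $E_i$ are independent exponential variables of mean one. Let $y_i$ be the largest score in the $i$-th ring. Then the two largest of $y_0,\dots,y_n$ differ by at most $\varepsilon$ with probability at most $e^{2\varepsilon/w}-1$.*

*Proof.* For $i<n$, let $F_i$ be the event that $y_i\ge y_j$ for all $j<i$, and put $G_i=y_i-\max_{j>i}y_j$. Suppose that the two largest values differ by at most $\varepsilon$, and let $i$ be the smaller of their indices. Then $F_i$ holds and $|G_i|\le\varepsilon$.

Condition on all variables except $E_{i+1}$. This determines whether $F_i$ holds, and $G_i$ becomes a constant plus $w_{i+1}E_{i+1}$. The conditional probability of $G_i\ge-\varepsilon$ is therefore at most $e^{2\varepsilon/w}$ times that of $G_i>\varepsilon$. Hence
$$\Pr[F_i,\ |G_i|\le\varepsilon]\le(e^{2\varepsilon/w}-1)\Pr[F_i,\ G_i>\varepsilon].$$
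On the event on the right, $i$ is the last index at which the maximum is attained. These events are disjoint, so summing over $i$ proves the lemma. □

Until Theorem 7, assume that finitely many intervals are listed. Their endpoints cut $\Omega$ into $N$ intervals, which we call *atoms*.

A *layout of depth $n\ge1$* divides the circle $\mathbb R/\mathbb Z$ into $2^n$ equal *slots*, and partitions the slots into consecutive nonempty blocks, one for each atom in left-to-right order. Let $\lambda_i$ be the length of the block of atom $i$. A *cell* is an arc $[j2^{-k},(j+1)2^{-k})$ with $1\le k\le n$. We write $|\cdot|$ for length.

A listed interval $I$ and its complement occupy complementary arcs. Let $I^*$ be the shorter one, breaking ties arbitrarily. We say that $I$ *charges* a cell $Q$ if $Q$ contains the first or the last slot of $I^*$ and $|Q|<2|I^*|$. Let $\beta(Q)$ be the largest liquidity of an interval that charges $Q$, or zero if there is none.

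Take independent exponential variables $E_Q$ of mean one, and define for each slot $\sigma$
$$Z(\sigma)=2\sum_{Q\supseteq\sigma}\beta(Q)E_Q.$$
The *handicap of the layout* is the function $H$ whose value on an atom is the minimum of $Z$ over that atom's slots.

Let $r_i$ be the average of $\sum_{Q\supseteq\sigma}\beta(Q)$ over the slots $\sigma$ of atom $i$. Then
$$\mathbb EH\le2r_i\ \text{ on atom }i,\qquad\sum_i\lambda_ir_i=\sum_Q|Q|\,\beta(Q).\tag{4}$$

**Lemma 4 (Liquidity Lemma).** *For the handicap $H$ of any layout, $C_H$ satisfies $b$-Liquidity.*

*Proof.* Fix a listed interval $I$. The cells of length less than $2|I^*|$ that contain the first slot of $I^*$ form a nested chain. So do those that contain its last slot. Let $R$ and $R'$ be the largest members of these two chains, and put the whole circle on top of each chain.

We claim that the two rings containing a slot determine whether it belongs to $I^*$. Its ring in the first chain determines whether it lies in $R$ at or after the first slot. Its ring in the second chain determines whether it lies in $R'$ at or before the last slot. Since $|I^*|\le|R|=|R'|\le1/2$, the arc $I^*$ is the union of these two sets if $R\ne R'$, and their intersection if $R=R'$. This proves the claim.

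Fix a state $q$, and put
$$Y=\sup_{I}(q-H),\qquad Y'=\sup_{\Omega\setminus I}(q-H).$$
For $s\in\mathbb R$, give each slot $\sigma$ a score equal to the supremum of $q+s\mathbf 1_I$ over its atom, minus $Z(\sigma)$. The best scores on the two sides of $I^*$ are $Y+s$ and $Y'$. One of them is the best score overall, and by the claim they occur in different rings of at least one chain.

Apply Lemma 3 to each chain with $w=2b(I)$, conditioning on the variables outside that chain. This gives
$$\Pr\big[\,|Y'-Y-s|\le\varepsilon\,\big]\le2\big(e^{\varepsilon/b(I)}-1\big).$$
Cover any real interval of length $t$ by $j$ closed intervals of length $t/j$, and let $j\to\infty$. It follows that $Y'-Y$ falls in that interval with probability at most $t/b(I)$.

Finally, $C_H(q+s\mathbf 1_I)=\mathbb E\max(Y+s,Y')$ has derivative $\Pr[Y'-Y\le s]$. This derivative changes by at most $1/b(I)$ per share. □

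Every layout thus provides the required liquidity. The next lemma shows that every layout is also cheap on average, when atoms are weighted by the lengths that this same layout gives them.

**Lemma 5 (Cost Lemma).** *Let $\ell$ cover $b$, and let $\ell_i$ be the infimum of $\ell$ on atom $i$. Every layout satisfies*
$$\sum_i\lambda_ir_i\le24\sum_i\lambda_i\ell_i.$$

*Proof.* For nonempty $A\subseteq\Omega$, define
$$v(A)=\sup_T\ \min_{\text{leaves of }T}\big(\text{weight of the leaf}-\ell(\text{its outcome})\big),$$
where $T$ ranges over search trees with all outcomes in $A$. The function $v$ is monotone under inclusion. We have $v(\Omega)\le0$ because $\ell$ covers $b$. One-leaf trees show that $v(A)\ge-\ell_i$ whenever $A$ contains atom $i$.

Suppose that $I$ is listed and that $A_1\subseteq A\cap I$ and $A_0\subseteq A\setminus I$ are nonempty. Joining two trees under a root that carries $I$ gives
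$$v(A)\ge b(I)+\min\{v(A_0),v(A_1)\}.\tag{5}$$

For an open arc $W$, let $v(W)$ be the value of $v$ on the union of the atoms whose blocks meet $W$. Let $v_t(z)$ be this value for the arc of points at distance less than $t$ from $z$. It is nondecreasing in $t$.

Consider a cell $Q$ of length $m$ with $\beta(Q)>0$. Choose an interval $I$ that charges $Q$ and has $b(I)=\beta(Q)$. The closure of $Q$ contains an endpoint $e$ of $I^*$. Both $I^*$ and its complement are longer than $m/2$. Hence, of the two open arcs of length $m/2$ adjacent to $e$, one lies in $I^*$ and the other lies outside it. By (5), one of these arcs, say $W$, satisfies
$$v(W)\le v_{m/2}(e)-\beta(Q).$$

Let $z$ lie in the middle half of $W$. The arc of radius $m/8$ around $z$ is contained in $W$. The arc of radius $m$ around $z$ contains the arc of radius $m/2$ around $e$. Therefore
$$v_m(z)-v_{m/8}(z)\ge\beta(Q).$$

These points $z$ form a set of length $m/4$, and each is at distance less than $m/2$ from $Q$. Any point is that close to at most two cells of length $m$. Summing over such cells gives
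$$\frac m4\sum_{|Q|=m}\beta(Q)\le2\int\big(v_m(z)-v_{m/8}(z)\big)\,dz.$$

Now sum over $m=2^{-1},\dots,2^{-n}$. The integrands form at most three telescoping sums. If $z$ is in the block of atom $i$, each of these sums is at most $\ell_i$, because $-\ell_i\le v_t(z)\le0$. Thus $\sum_Q|Q|\beta(Q)\le24\sum_i\lambda_i\ell_i$, and (4) completes the proof. □

Block lengths can approximate any prior on the atoms. This lets us turn the average bound into a bound at each outcome.

**Lemma 6 (Mixing Lemma).** *Suppose that finitely many intervals are listed, that $\ell$ covers $b$, and that $\eta>0$. There is a random handicap $H$ such that $C_H$ satisfies $b$-Liquidity and $\mathbb EH(x)\le48\ell(x)+\eta$ for every $x$.*

*Proof.* Choose $n$ so large that $\delta=N2^{-n}$ satisfies $\delta<1$ and $24\delta\max_i\ell_i\le(1-\delta)\eta/2$.

Let $\mu$ be a probability vector on the atoms. Give atom $i$ a block of $\lfloor(2^n-N)\mu_i\rfloor+1$ slots, and distribute any remaining slots arbitrarily. Then $\lambda=(1-\delta)\mu+\delta\nu$ for some probability vector $\nu$. Since $r_i\ge0$, Lemma 5 gives
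$$(1-\delta)\sum_i\mu_ir_i\le24(1-\delta)\sum_i\mu_i\ell_i+24\delta\max_i\ell_i.$$
So for each $\mu$, some layout of depth $n$ has $\sum_i\mu_i(r_i-24\ell_i)\le\eta/2$.

There are finitely many layouts of depth $n$. By the minimax theorem, some distribution over them has $\mathbb Er_i\le24\ell_i+\eta/2$ for all $i$. Draw a layout from this distribution, and then draw its handicap $H$. The bound on $\mathbb EH$ follows from (4). Inequality (3) holds for each layout by Lemma 4, and averaging preserves it. □

**Theorem 7 (Characterization Result).** *Let $b$ be any liquidity schedule on intervals, and let $\ell:\Omega\to[0,\infty)$.*

1. *If some market maker satisfies $b$-Liquidity and loses at most $\ell(x)$ at each outcome $x$, then $8\ell$ covers $b$.*
2. *If $\ell$ covers $b$, then for every $\varepsilon>0$ there is a coherent cost functional that satisfies Responsive Price, Domain Consistency, and $b$-Liquidity, and loses at most $48\ell(x)+\varepsilon$ at each outcome $x$.*

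*Proof.* Part 1 is Lemma 2. We prove part 2 in two steps.

*Passing to all listed intervals.* Consider the real functions $C$ on step functions that satisfy
$$q(x)-48\ell(x)-\varepsilon/2\le C(q)\le\sup q\quad\text{for all }q,x.\tag{6}$$
By Tychonoff's theorem, they form a compact set in the topology of pointwise convergence. Coherence is a closed condition, and so is (3) for each listed interval. So is the condition
$$C(q+h+s\mathbf 1_I)-C(q+h)\ge C(q+s\mathbf 1_I)-C(q),\tag{7}$$
imposed for all $q$, all intervals $I$, all $s\ge0$, and all step functions $h\ge0$ that vanish outside $I$.

Every $C_H$ is coherent. It also satisfies (7), because $\max(y+s,y')-\max(y,y')$ is nondecreasing in $y$.

The function $\ell$ still covers $b$ when only finitely many of the listed intervals are retained. By Lemma 6 and (2), all the conditions can therefore be met when (3) is imposed for finitely many intervals. Compactness gives a coherent $C$ that satisfies (6), (7), and (3) for every listed interval. Write $p_I$ for its prices. By (7), they satisfy Axiom 1 with a weak inequality.

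*Making prices strictly responsive.* Let $\mathcal G$ be the countable group of rational linear combinations of indicators of intervals with rational endpoints. Choose weights $\theta_g>0$ for $g\in\mathcal G$ that sum to one and satisfy $\sum_g\theta_g\|g\|_\infty\le\varepsilon/4$. This is possible by putting most of the weight on $g=0$. Define
$$\widetilde C(q)=\sum_{g\in\mathcal G}\theta_g\,C(q+g).$$
This functional is coherent and satisfies (3). It differs from $C$ by at most $\varepsilon/4$, so by (6) its loss at $x$ is at most $48\ell(x)+\varepsilon$. Its prices are $\sum_g\theta_gp_I(q+g)$.

We need two limits. For any step function $f$ and interval $J$, (6) gives $C(f+t\mathbf 1_J)=t+O(1)$ as $t\to\infty$. Convexity, monotonicity, and translation invariance then give
$$p_I(f+t\mathbf 1_J)\ge\frac{C(f+t\mathbf 1_J)-C(f)}t\to1\quad\text{if }J\subseteq I,$$
$$p_I(f+t\mathbf 1_J)\le\frac{C(f)+t-C(f+t\mathbf 1_J)}t\to0\quad\text{if }J\cap I=\emptyset.$$

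Suppose that $\widetilde C$ violates Axiom 1 at some $I,q,h$. Every term of its price is weakly increased by adding $h$, so $p_I(q+g+h)=p_I(q+g)$ for all $g\in\mathcal G$.

Choose $h_0=c\mathbf 1_J\in\mathcal G$ with $c>0$ and $h_0\le h$. The weak inequality gives $p_I(q+g+h_0)=p_I(q+g)$ for all $g\in\mathcal G$. Iterating, we get $p_I(q+g+nh_0)=p_I(q+g)$ for all positive integers $n$. The first limit now gives $p_I(q+g)=1$ for all $g\in\mathcal G$. This contradicts the second limit, since $\Omega\setminus I$ contains an interval with rational endpoints. □

**Corollary 8 (Optimal Loss).** *For every liquidity schedule on intervals, the infimum of the worst case loss over market makers satisfying $b$-Liquidity lies between $V(b)/8$ and $48V(b)$. Axioms 1–4 can be satisfied together if and only if $V(b)<\infty$.*

*Moreover, suppose that a market maker satisfies $b$-Liquidity and has finite loss $\ell(x)$ at every $x$. Then for every $\varepsilon>0$, some coherent cost functional satisfies Axioms 1, 2, and 4 and loses at most $384\ell(x)+\varepsilon$ at every $x$.*

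*Proof.* For the first two statements, use Lemma 2 and apply Theorem 7 to a constant function. For the last, apply the two parts of Theorem 7 in succession. □

The search value has a simple form when liquidity depends on the width of an interval and the precision of its endpoints.

**Corollary 9.** *Let $\Omega=[0,1)$, and let $w(m,n)\ge0$ be a bounded array indexed by integers $1\le m\le n$. Let $b(I)$ be the supremum of $w(m,n)$ over the pairs for which $|I|\le2^{-m}$ and both endpoints of $I$ are multiples of $2^{-n}$, or zero if there is no such pair. Put $a_k=\sup_{m\le k\le n}w(m,n)$. Then*
$$\sum_{k\ge1}a_k\le V(b)\le16\sum_{k\ge1}a_k.$$

*Proof.* Every dyadic interval of length $2^{-k}$ has liquidity $a_k$. Repeated bisection gives the lower bound. At a level with $a_k=0$, keep either half without asking a question.

For the upper bound, retain finitely many listed intervals, and identify $\Omega$ with the circle. Take slots fine enough to express all their endpoints, and use the handicap $Z$ with $\beta(Q)=a_k$ for every cell of length $2^{-k}$.

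For a retained interval $I$, let $2^{-m}$ be the smallest power of two that is at least $|I|$. Let $n$ be the least integer for which its endpoints are multiples of $2^{-n}$. Then $m\le n$, and $a_k\ge b(I)$ for $m\le k\le n$. The proof of Lemma 4 applies with the two chains stopped at length $2^{-n}$.

This market maker is liquid on the retained intervals and loses at most $2\sum_ka_k$. Every search tree uses finitely many intervals, so Lemma 2 gives the upper bound. □

In the multi-resolution design of [4], liquidity supplied at one resolution is also supplied at all coarser ones. Its loss bound for this schedule is therefore of order $\sum_k\sup_{j\ge k}a_j$. Corollary 9 shows that this order is optimal when $a_k$ is nonincreasing. In general it is not. If $a_k=1/k$ when $k$ is a power of two, and $a_k=0$ otherwise, that bound is infinite while the optimal loss is finite.

The general construction uses compactness. For finite schedules we can give an algorithm.

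**Theorem 10.** *Suppose that $M\ge2$ intervals are listed. In $O(M\log^3M)$ arithmetic operations, including exponentiation and rounding, one can compute $O(\log^2M)$ layouts and a number $B\le194V(b)$ with the following property. If $H$ is the handicap of a uniformly chosen one of these layouts, then $C_H$ is coherent, satisfies $b$-Liquidity, and has worst case loss at most $B$.*

*Proof.* We have $2\le N\le2M+1$. Choose $n$ with $2N\le2^n<4N$, and put $\rho=n\max_Ib(I)$. Every layout of depth $n$ has $r_i\le\rho$. Also $\max_Ib(I)\le V(b)$, by considering trees with one internal node.

Let $T=\lceil n\ln N\rceil$. For $t=1,\dots,T$, take
$$\mu^t_i\ \propto\ \exp\Big(\sum_{s<t}r^s_i/\rho\Big).$$
Form the layout for $\mu^t$ as in Lemma 6, and let $r^t$ be its vector. This layout has $\lambda\ge\mu^t/2$. Lemma 5 with $\ell\equiv V(b)$ therefore gives $\sum_i\mu^t_ir^t_i\le48V(b)$.

Since $e^z\le1+2z$ on $[0,1]$, induction yields
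$$\sum_i\exp\Big(\sum_{t\le T}r^t_i/\rho\Big)\le N\exp\big(96\,T\,V(b)/\rho\big).$$
Thus $T^{-1}\sum_tr^t_i\le96V(b)+\rho\ln N/T\le97V(b)$ for every $i$. Set $B=2\max_iT^{-1}\sum_tr^t_i$. The stated properties follow from Lemma 4, (2), and (4).

Each interval charges at most $2n$ cells, and one traversal of the cells computes $r^t$. Each layout therefore takes $O(M\log M)$ operations. □

The prices of this market maker can be estimated by sampling $H$. For each sample, a standard range-addition, range-maximum tree maintains the maximizing atom in $O(\log M)$ time per order on a listed interval.

## 5 Richer Betting Languages

In this section, we allow contracts on finite unions of intervals. Orders, schedules, Axiom 4, and Definition 1 carry over unchanged, as does Lemma 2. We first show that a bounded number of intervals per contract affects only the constant.

**Theorem 11.** *If every listed contract is a union of at most $k$ intervals, then Theorem 7 holds with $48$ replaced by $O(k^23^k)$.*

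*Proof.* Fix a layout and a listed contract $S$. Color the circle by membership in $S$, and call the maximal monochromatic arcs *runs*. Repeatedly reverse the color of a shortest run until only one color remains. This takes at most $k$ steps, and every reversed arc has length at most $1/2$.

Let $S$ charge cells by the earlier rule, with each reversed arc in the role of $I^*$. Membership in the reversed arcs determines membership in $S$. Hence the rings of at most $2k$ chains determine it too. Lemma 4 follows as before when the factor $2$ in the definition of $Z$ is replaced by $2k$.

For Lemma 5 we use an invariant. After $j$ reversals, as long as both colors remain, every initial or final segment of a run contains a subarc of relative length $3^{-j}$ that originally had the run's current color.

To prove it, suppose that a shortest run $B$ is reversed between runs $A$ and $A'$. An initial segment of $ABA'$ has no more length in $B$ than in $A$. So at least a third of it lies in one of $A$ and $A'$, where it forms an initial segment. The induction hypothesis applies to that part. Final segments are symmetric.

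Now let a reversed arc cause a cell of length $m$ to be charged at its endpoint $e$. Just before the reversal, both runs adjacent to $e$ were longer than $m/2$. Put $\gamma=3^{-k}$. By the invariant, there are two arcs of length $\gamma m/2$ within distance $m/2$ of $e$, one inside $S$ and one outside it.

Use these arcs in the proof of Lemma 5. Their middle halves have length $\gamma m/4$. Replace the radius $m/8$ by $m2^{-c}$, where $c=\lceil\log_2(8/\gamma)\rceil$. There are then at most $c$ telescoping sums, so the constant $24$ becomes $8c/\gamma$. The remaining proofs are unchanged, and the final constant is $16kc/\gamma=O(k^23^k)$. □

Some dependence on $k$ is unavoidable. With no bound on the number of intervals, the search value does not even determine whether bounded loss is possible.

**Theorem 12 (Impossibility Result).** *There is a liquidity schedule on finite unions of intervals in $[0,1)$ such that $V(b)\le5$, but every market maker satisfying $b$-Liquidity has unbounded worst case loss.*

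*Proof.* For each integer $K\ge2$, we list contracts inside the region $[2^{-K},2^{1-K})$. Put $m_0=K$. For $1\le j\le K$, put
$$n_j=m_0+\dots+m_{j-1},\qquad m_j=2^{n_j}.$$
Divide the region into equal intervals indexed by the bit strings $x=x^Kx^{K-1}\cdots x^0$, where block $x^j$ has length $m_j$.

For $j\ge1$, let $y^j\in\mathbb F_2^{n_j}$ be the part of $x$ after block $j$. Index the positions of block $j$ by the vectors $t\in\mathbb F_2^{n_j}$. For each such position, and each assignment $u$ to all earlier bits, list the contract
$$S_{j,t,u}=\{x:\ x\text{ begins with }u1\text{ and }\langle t,y^j\rangle=0\}$$
with liquidity $1/m_j$. Every such liquidity is at most $1/K$.

*The loss is unbounded.* Draw a string uniformly, and reveal its bits to a trader in order. At position $t$ of block $j\ge1$, let $u$ be the bits already revealed, and let $\pi$ be the quote for $S_{j,t,u}$.

After the new bit is revealed, the conditional probability $\theta$ of this contract is either zero or at least $1/2$. Each case has probability $1/2$, so $\mathbb E(\theta-\pi)^2\ge1/16$ given $u$.

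The trader orders $(\theta-\pi)/m_j$ shares. By Axiom 4, her conditional expected profit is at least $(\theta-\pi)^2/(2m_j)$. Each position therefore contributes at least $1/(32m_j)$ in expectation, and her total expected profit is at least $K/32$. Some outcome has at least this loss, and $K$ is arbitrary.

*The search value is at most five.* Given a search tree, we walk to a leaf of weight at most five.

In the first stage, always enter the yes-subtree. The first answer confines the rest of the walk to one region, which fixes $K$. End the stage when some block $j$ has supplied at least $m_j/K$ contracts, or when a leaf is reached. Each block contributes weight at most $1/K+1/K$, so this stage has weight at most two.

Suppose that the walk continues. The contracts from block $j$ had distinct vectors $t$, because two contracts at the same position are equal or disjoint. These vectors span a space with at least $m_j/K$ elements. The string $y^j$ is orthogonal to that space, so it has at most $K$ possible values. All blocks before block $j$ are fixed. Hence at most $K2^{m_j}$ strings remain consistent with the answers.

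In the second stage, there are two kinds of nodes.

- If the contract comes from a block $i\ge j$, take the answer that leaves fewer consistent strings. This happens at most $m_j+\log_2K$ times. Each such contract has liquidity at most $1/m_j$, so their total weight is at most two.
- If the contract comes from a block $i<j$, answer yes. The first such answer fixes $x^j$ and leaves at most $K$ strings. Every later node removes at least one string. There are thus at most $K$ nodes of this kind, with total weight at most one.

The leaf that is reached has weight at most five. □

## 6 Discussion and Conclusion

Our results assume that the liquidity schedule is fixed before trading starts. Gao and Chen [1] also studied a mechanism that refines its discretization as orders arrive, with loss linear in the number of orders. That growth is unavoidable if every newly requested interval receives a fixed liquidity $b_0>0$. Applying Lemma 2 to a bisection tree shows that $n$ orders can then force a loss of $nb_0/8$.

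In conclusion, for interval betting on a real-valued outcome, the loss required by any liquidity schedule is determined up to a universal constant by a weighted game of twenty questions. Up to that constant and an arbitrarily small additive term, path independence, absence of arbitrage, and responsive prices require no further subsidy. For infinite schedules our proof establishes existence only, and the resulting prices need not have a density.

We have not optimized the constants. We also do not know whether the characterization holds for rectangles or discs in the plane. Theorem 12 shows that a proof for those languages would have to use their geometry.

## References

1. Gao, X.A., Chen, Y.: An axiomatic characterization of continuous-outcome market makers. In: WINE 2010, LNCS 6484, pp. 505–514 (2010)
2. Othman, A., Sandholm, T.: Automated market makers that enable new settings: Extending constant-utility cost functions. In: AMMA (2011)
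3. Chen, Y., Ruberry, M., Vaughan, J.W.: Cost function market makers for measurable spaces. In: EC (2013)
4. Dudík, M., Wang, X., Pennock, D.M., Rothschild, D.M.: Log-time prediction markets for interval securities. In: AAMAS (2021)
5. Chen, Y., Pennock, D.M.: A utility framework for bounded-loss market makers. In: UAI, pp. 49–56 (2007)
6. Abernethy, J., Chen, Y., Vaughan, J.W.: Efficient market making via convex optimization, and a connection to online learning. ACM Transactions on Economics and Computation 1(2) (2013)
7. Hossain, P.S., Wang, X., Yu, F.-Y.: Designing automated market makers for combinatorial securities: A geometric viewpoint. arXiv:2411.08972 (2024)
8. Littlestone, N.: Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning 2(4), 285–318 (1988)
9. Attias, I., Hanneke, S., Kalavasis, A., Karbasi, A., Velegkas, G.: Optimal learners for realizable regression: PAC learning and online learning. In: NeurIPS (2023)
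10. Alon, N., Ben-Eliezer, O., Dagan, Y., Moran, S., Naor, M., Yogev, E.: Adversarial laws of large numbers and optimal regret in online classification. In: STOC (2021)
11. Srebro, N., Sridharan, K., Tewari, A.: On the universality of online mirror descent. In: NIPS (2011)
12. Gatmiry, K., Schneider, J., Jegelka, S.: Computing optimal regularizers for online linear optimization. arXiv:2410.17336 (2024)
13. Kalai, A., Vempala, S.: Efficient algorithms for online decision problems. Journal of Computer and System Sciences 71(3), 291–307 (2005)
14. Abernethy, J., Lee, C., Sinha, A., Tewari, A.: Online linear optimization via smoothing. In: COLT (2014)
15. Talagrand, M.: Upper and Lower Bounds for Stochastic Processes, 2nd edn. Springer (2021)
16. Freund, Y., Schapire, R.E.: Adaptive game playing using multiplicative weights. Games and Economic Behavior 29, 79–103 (1999)
17. Hanson, R.D.: Combinatorial information market design. Information Systems Frontiers 5(1), 107–119 (2003)
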